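\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bw}{\boldsymbol w}
\newcommand{\bn}{\boldsymbol n}
\newcommand{\B}{\mathcal B}
\newcommand{\K}{\mathcal K}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\divg}{div}
\DeclareMathOperator{\err}{err}

\title{Exact Sampling Exponents of the Deep Mixed Residual Method\\ for Elliptic PDEs in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast the deep mixed residual method converges in the number $n$ of random training points, for two-layer ReQU networks on the cube $[0,1]^d$, $d\ge2$. Li, Tai, Yang and Zhu bounded the sampling part of the squared $H^1\times H_{\divg}$ error by $n^{-1/2}$ for the Neumann problem and by $n^{-1/4}$ for the Dirichlet problem. We keep their method, weaken their regularity assumption, and prove matching upper and lower bounds for the worst empirical minimizer once the width exceeds a fixed multiple of $n$. The Neumann error has order $(\log n/n)^{1+2/d}$. The Dirichlet error has the same order if and only if $d\le17$. For $d\ge18$ it is $n^{-6(d+4)/(7(d-1))+o(1)}$. The main tool is a random quadrature estimate for weights concentrated near hyperplanes. We also improve the bounds at every smaller width, and show that sampling the Dirichlet data in close pairs restores the Neumann rate in all dimensions.
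\end{abstract}

\section{Introduction}
Neural networks give mesh-free trial spaces for partial differential equations (PDEs), which makes them attractive in high dimension. The deep mixed residual method \cite{cai2020,lyu} is the network version of first order system least squares \cite{cai1994}. One network $\phi$ represents the solution $u^*$ and a second network $\bpsi$ represents its gradient. Both are trained on the squared residuals of the first order system at random points.

Li, Tai, Yang and Zhu \cite{li} gave the first a priori estimates for this method. For $u^*$ in the Barron space $\B^4$, width $m$ and $n$ samples, they bounded the expected squared error by $m^{-1}+n^{-1/2}$ under a Neumann condition and by $m^{-1/2}+n^{-1/4}$ under a Dirichlet condition. Later work treats exactly imposed boundary conditions \cite{gu} and the biharmonic equation \cite{bai}, where the sampling term is again $n^{-1/4}$. For physics-informed networks with Barron solutions, localization bounds the loss by $n^{-(3d+2)/(6d+2)}\log n$, which controls the error in $H^{1/2}$ \cite{xu}. The general theory of smooth losses \cite{srebro} gives sampling terms close to $1/n$ for the loss. Optimal rates from point values are known for recovering spectral Barron functions \cite{voigt}, for linearized networks on spheres \cite{liu}, and for the Poisson problem with Besov data and a modified loss \cite{bonito}.

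Two difficulties remain for the mixed residual method. The data carry no noise, so the true rate can be faster than $1/n$. Moreover, an $L^2$ penalty on Dirichlet data does not control the $H^1$ error linearly. One can interpolate with a stronger norm, as observed in \cite{muller}, but passing through the $L^2$ boundary residual does not give the exact exponent in high dimension. We instead estimate the product of the boundary residual and the flux error directly from the samples.

\medskip\noindent\textbf{Main contribution:}
\begin{enumerate}
\item For the method of \cite{li}, we prove that the sampling exponent is $1+2/d$ for the Neumann problem and
\[
\min\Big\{1+\frac2d,\ \frac{6(d+4)}{7(d-1)}\Big\}
\]
for the Dirichlet problem. The two problems separate at $d=18$.
\item The lower bounds hold for every admissible solution and are attained by global minimizers with zero training loss.
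\item The width terms $m^{-1}$ and $m^{-1/2}$ become $m^{-1-3/d}$ and $m^{-\frac67(1+3/d)}$. They vanish once $m$ exceeds a fixed multiple of the number of samples.
\item A loss that uses close pairs of boundary points gives the Dirichlet problem the Neumann bound, in both $m$ and $n$, for all $d$.
\end{enumerate}

Section~\ref{sec:pre} fixes the setting and states the theorems. Section~\ref{sec:err} contains the stability estimates. Section~\ref{sec:quad} treats approximation and quadrature and proves the upper bounds. Section~\ref{sec:low} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}
Let $\Omega=(0,1)^d$ with $d\ge2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $d$, on the penalty weights $\lambda_1,\lambda_2>0$, and on $\varepsilon$ where it occurs.

\subsection{Neural networks}
Write $\sigma_k(t)=\max\{t,0\}^k$, so that $\sigma_2$ is the ReQU function. For $A\ge0$ let
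\[
V^m(A)=\Big\{c+\frac1m\sum_{i=1}^m a_i\sigma_2(\omega_i\cdot x+b_i):\ |c|\le \tfrac A4,\ |a_i|\le A,\ |\omega_i|_2\le1,\ |b_i|\le1\Big\}.
\]
Given radii $A_0,\dots,A_d$, a \emph{trial pair} consists of $\phi\in V^m(A_0)$ and $\bpsi=(\psi_1,\dots,\psi_d)$ with $\psi_j\in V^m(A_j)$.

\subsection{Deep mixed residual methods for elliptic PDEs}
The Neumann and Dirichlet problems are
\begin{align}
-\Delta u+u&=f\ \text{ in }\Omega,& \partial u/\partial\bn&=g_1\ \text{ on }\partial\Omega,\label{eq:N}\\
-\Delta u&=f\ \text{ in }\Omega,& u&=g_2\ \text{ on }\partial\Omega.\label{eq:D}
\end{align}
Draw $x_1,\dots,x_n\in\Omega$ and $\bar x_1,\dots,\bar x_{\bar n}\in\partial\Omega$ independently and uniformly. We assume $n,\bar n\ge2$ and, as in \cite{li}, $\bar n\ge n/d^2$. Let $\|\cdot\|_n$ and $\|\cdot\|_{\bar n}$ be the root mean squares over the two samples. The empirical losses are
\begin{align*}
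L_n^N&=\|\nabla\phi-\bpsi\|_n^2+\lambda_1\|-\divg\bpsi+\phi-f\|_n^2+\lambda_2\|\bpsi\cdot\bn-g_1\|_{\bar n}^2,\\
L_n^D&=\|\nabla\phi-\bpsi\|_n^2+\lambda_1\|\divg\bpsi+f\|_n^2+\lambda_2\|\phi-g_2\|_{\bar n}^2.
\end{align*}
We also study a \emph{paired} loss for \eqref{eq:D}. For each coordinate $j$ tangential to the face containing $\bar x_i$, let $\bar x_i^j$ be obtained by moving that coordinate by $1/n$ in the direction of $1/2$. Put
\[
L_n^P=L_n^D+\frac{n^2}{\bar n}\sum_{i,j}\big|(\phi-g_2)(\bar x_i^j)-(\phi-g_2)(\bar x_i)\big|^2 .
\]
This loss uses $d\bar n$ values of $g_2$ and none of its derivatives.

The error of a trial pair is
\[
\err(\phi,\bpsi)=\|\phi-u^*\|_{H^1(\Omega)}^2+\|\bpsi-\nabla u^*\|_{H_{\divg}(\Omega)}^2 .
\]
Each loss attains its minimum over the trial pairs, by compactness. We denote by $\mathcal E^N$, $\mathcal E^D$ and $\mathcal E^P$ the largest error of a minimizer of the corresponding loss.

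\subsection{Barron space and two-layer neural networks}
The Barron norm $\|u\|_{\B^s}$ is the infimum of $\int(1+|\xi|_1)^s|F(\xi)|\,d\xi$ over all representations $u(x)=\int e^{i\xi\cdot x}F(\xi)\,d\xi$ on $\Omega$. We work in the variation space of the network (see \cite{siegelxu}).

\begin{definition}
The unit ball of $\K$ is the closed convex hull in $C^1(\bar\Omega)$ of the functions $\pm\sigma_2(\omega\cdot x+b)$ with $|\omega|_2\le1$ and $|b|\le1$.
\end{definition}

Our standing assumption on the solution is
\begin{equation}\label{eq:H}
A_0\ge4\|u^*\|_\K,\qquad A_j\ge4\|\partial_ju^*\|_\K\quad(1\le j\le d).
\end{equation}
We put $B=\max_jA_j$ and $A_{\min}=\min_jA_j$.

\begin{lemma}\label{lem:barron}
For real $u\in\B^3$ we have $\|u\|_\K\le\|u\|_{\B^3}$.
\end{lemma}
\begin{proof}
We use Taylor's formula as in \cite{kb}. Write $\cos(\xi\cdot x+\theta)=G(y)$, where $y=\xi\cdot x/|\xi|_1+b$ and $b\in[0,1]$ is chosen so that $y\in[0,1]$ on $\Omega$. Then
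\[
G(y)=G(0)\sigma_2(1)+G'(0)\big[\sigma_2(\tfrac{1+y}2)-\sigma_2(\tfrac{1-y}2)\big]+\tfrac12G''(0)\sigma_2(y)+\tfrac12\int_0^1G'''(t)\sigma_2(y-t)\,dt .
\]
Since $|G^{(k)}|\le|\xi|_1^k$, this function has $\K$-norm at most $(1+|\xi|_1)^3$. Now integrate in $\xi$.
\end{proof}

The classes of \cite{li} correspond to $A_0=8\|u^*\|_{\B^3}$ and $A_j=8\|\partial_ju^*\|_{\B^3}$. Here the bound on the inner weights of $\bpsi$ is read component by component, as it is used in \cite[Section 4.1]{li}. So \eqref{eq:H} holds in that setting, with $B\le8\|u^*\|_{\B^4}$.

Let $I=[0,1]^D$ stand for $\bar\Omega$ or one of its faces. Let $\mathcal A$ be the set of affine functions $\ell$ with $|\nabla\ell|\le1$ and $|\ell|\le4d$ on $I$. For $k=1,2$ define
\[
\F_k=\Big\{\int_{\mathcal A}\sigma_k(\ell)\,d\mu(\ell):\ |\mu|(\mathcal A)\le1\Big\}.
\]
We have $\sigma_2'=2\sigma_1$, and $\sigma_2(z)=2\int_0^{\sqrt d+1}\sigma_1(z-t)\,dt$ for $z\le\sqrt d+1$. Hence, on each such $I$,
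\begin{equation}\label{eq:classes}
\|v\|_\K\le1\quad\Longrightarrow\quad v\in\F_2\quad\text{and}\quad v,\ \partial_jv\in C\F_1 .
\end{equation}
In particular $\nabla v$ is Lipschitz with constant $O(1)$.

\subsection{Main results}
Set
\[
r_n=\Big(\frac{\log n}n\Big)^{1+2/d},\qquad \gamma_d=\frac{6(d+4)}{7(d-1)},\qquad m_*=2(d+1)(n+\bar n).
\]
Let $\alpha_m=m^{-1-3/d}$ for $m<m_*$ and $\alpha_m=0$ for $m\ge m_*$.

\begin{theorem}\label{thm:N}
If the solution of the Neumann problem \eqref{eq:N} satisfies \eqref{eq:H}, then
\[
\E\,\mathcal E^N\lesssim B^2(\alpha_m+r_n).
\]
\end{theorem}

\begin{theorem}\label{thm:D}
If the solution of the Dirichlet problem \eqref{eq:D} satisfies \eqref{eq:H}, then for every $\varepsilon>0$
\[
\E\,\mathcal E^D\lesssim B^2\big(\alpha_m^{6/7}+r_n+\bar n^{-\gamma_d+\varepsilon}\big),
\qquad
\E\,\mathcal E^P\lesssim B^2(\alpha_m+r_n).
\]
\end{theorem}

\begin{theorem}\label{thm:low}
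Let $n\ge n_0(d)$ and $m\ge m_*$, and let $u^*$ be any solution satisfying \eqref{eq:H}. For each of the three losses, with probability at least $1/2$ there is a trial pair with zero loss such that
\[
\min\big\{\|\phi-u^*\|_{H^1}^2,\ \|\bpsi-\nabla u^*\|_{H_{\divg}}^2\big\}\gtrsim A_{\min}^2
\begin{cases}r_n&\text{for }L_n^N\text{ and }L_n^P,\\ r_n+\bar n^{-\gamma_d}&\text{for }L_n^D.\end{cases}
\]
\end{theorem}

The sign of $\gamma_d-(1+2/d)$ is that of $14+17d-d^2$. So for fixed positive radii, $\bar n\asymp n$ and $m\ge m_*$, the theorems give, with constants that also depend on the radii,
\[
\E\,\mathcal E^N\asymp\E\,\mathcal E^P\asymp r_n,\qquad
\E\,\mathcal E^D\asymp r_n\ \ (d\le17),\qquad
\E\,\mathcal E^D=n^{-\gamma_d+o(1)}\gg r_n\ \ (d\ge18).
\]

\section{Error analysis for elliptic problems}\label{sec:err}
Write $v=\phi-u^*$ and $\bw=\bpsi-\nabla u^*$. In Sections~\ref{sec:err} and~\ref{sec:quad} we normalize $B=1/2$, by homogeneity. Then \eqref{eq:H} gives
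\begin{equation}\label{eq:unit}
\|v\|_\K\le1,\qquad\|w_j\|_\K\le1\quad(1\le j\le d).
\end{equation}

\subsection{Neumann boundary condition}
The following estimate is standard; compare \cite{cai1994,li}.

\begin{lemma}\label{lem:N}
$\err\lesssim\|\nabla v-\bw\|_{L^2(\Omega)}^2+\|v-\divg\bw\|_{L^2(\Omega)}^2+\|\bw\cdot\bn\|_{L^2(\partial\Omega)}^2$.
\end{lemma}
\begin{proof}
Green's formula gives $\err=\|\nabla v-\bw\|_2^2+\|v-\divg\bw\|_2^2+2\int_{\partial\Omega}v\,\bw\cdot\bn$. Apply the trace theorem and Young's inequality.
\end{proof}

\subsection{Dirichlet boundary condition}
Here we keep the boundary integral intact.

\begin{lemma}\label{lem:D}
$\err\lesssim\|\nabla v-\bw\|_{L^2(\Omega)}^2+\|\divg\bw\|_{L^2(\Omega)}^2+\|v\|_{L^2(\partial\Omega)}^2+\big|\int_{\partial\Omega}v\,\bw\cdot\bn\big|$.
\end{lemma}
\begin{proof}
Green's formula gives
\[
\|\nabla v\|_2^2+\|\bw\|_2^2=\|\nabla v-\bw\|_2^2-2\int_\Omega v\divg\bw+2\int_{\partial\Omega}v\,\bw\cdot\bn .
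\]
Use $\|v\|_2\lesssim\|\nabla v\|_2+\|v\|_{L^2(\partial\Omega)}$ and Young's inequality.
\end{proof}

We next decompose the flux error by scale. Identify a face with $I=[0,1]^D$, $D=d-1$, and fix a smooth probability density $\eta$ supported in the interior of $I$. For $0<s\le1/6$ define
\[
S_sg(x)=\int_I\big[3g(x+s(y-x))-3g(x+2s(y-x))+g(x+3s(y-x))\big]\eta(y)\,dy .
\]
A \emph{slab} is the region between two parallel hyperplanes.

\begin{lemma}\label{lem:flux}
Let $\bw$ satisfy \eqref{eq:unit}, and put $e=\|\bw\|_{H_{\divg}(\Omega)}$ and $g=\bw\cdot\bn|_I$.
\begin{enumerate}
\item[(i)] For $\ell\in\mathcal A$, the function $(\Id-S_s)\sigma_2(\ell)$ is $O(s^2)$ and vanishes outside a slab of width $O(s)$. Hence $\|g-S_sg\|_2\lesssim s^{5/2}$.
\item[(ii)] $\|S_sg\|_2\lesssim e\,s^{-1/2}$ and $\|g\|_2\lesssim e^{5/6}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The operator $\Id-S_s$ is an average of third differences along segments of length $O(s)$. Such a difference of $\sigma_2(\ell)$ vanishes unless $\ell$ changes sign on the segment, and then $|\ell|\lesssim s$ there.

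(ii) The operator $S_s$ is bounded on $L^2(I)$, uniformly in $s$. Integration by parts in $y$ shows that $S_s\partial_i$ has norm $O(1/s)$. Suppose the face is $\{x_d=0\}$, and let $G(t)=S_sw_d(\cdot,t)$. Then $G'=S_s\divg\bw-\sum_{i<d}S_s\partial_iw_i$. So $\|G\|_{L^2(\Omega)}\lesssim e$ and $\|G'\|_{L^2(\Omega)}\lesssim e/s$, and
\[
\|G(0)\|_{L^2(I)}^2\le\|G\|_{L^2(\Omega)}^2+2\|G\|_{L^2(\Omega)}\|G'\|_{L^2(\Omega)}\lesssim e^2/s .
\]
Since $e\lesssim1$, the last claim follows from (i) with $s=\min\{1/6,e^{1/3}\}$.
\end{proof}

\subsection{Convergence rate and comparison with earlier estimates}
In \cite{li} the flux in the boundary integral is bounded by a constant, so the error is bounded by the square root of the expected loss. Lemma~\ref{lem:flux} and Cauchy--Schwarz raise the power $1/2$ to $6/7$. With Lemma~\ref{lem:L2} below, this route gives the boundary exponent $\frac67(1+\frac4{d-1})$, which suffices only for $d\le12$. Sections~\ref{sec:wq} and~\ref{sec:bd} improve it to $\gamma_d=\frac67(1+\frac5{d-1})$.

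\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Loss ($\bar n\asymp n$)&Bound in \cite{li}&Present bound\\\hline
Neumann&$m^{-1}+n^{-1/2}$&$m^{-1-3/d}+r_n$\\
Dirichlet, $d\le17$&$m^{-1/2}+n^{-1/4}$&$m^{-\frac67(1+3/d)}+r_n$\\
Dirichlet, $d\ge18$&$m^{-1/2}+n^{-1/4}$&$m^{-\frac67(1+3/d)}+n^{-\gamma_d+\varepsilon}$\\
Dirichlet, paired&not considered&$m^{-1-3/d}+r_n$\\\hline
\end{tabular}
\end{center}

These are results for fixed $d$. We do not track the dependence of the constants on $d$, which is polynomial for the quadrature error in \cite{li}. Sharpness is claimed only for the sampling terms, and it concerns the worst global minimizer. As in \cite{li}, we do not analyse how a minimizer is computed.

\section{Estimation of the approximation error and the quadrature error}\label{sec:quad}
\subsection{Approximation error}
The exponent in the first part of the next lemma is the known one for variation spaces \cite{siegel,siegelxu}. Appendix~\ref{app:A} gives a short proof that respects the coefficient bounds of $V^m(A)$.

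\begin{lemma}\label{lem:app}
Let $\|u\|_\K\le A/2$.
\begin{enumerate}
\item[(i)] Some $u_m\in V^m(A)$ satisfies $\|u-u_m\|_{H^1(\Omega)}^2+\|u-u_m\|_{H^1(\partial\Omega)}^2\lesssim A^2m^{-1-3/d}$.
\item[(ii)] Given $J$ continuous linear functionals on $C^1(\bar\Omega)$ and $m\ge2(J+1)$, some element of $V^m(A)$ agrees with $u$ on all of them.
\end{enumerate}
\end{lemma}

\subsection{Estimation of the $L^2$ residuals}
Until Section~\ref{sec:main}, $z_1,\dots,z_N$ are independent uniform points of $I=[0,1]^D$. We write $P$ for the integral over $I$, $P_N$ for the sample mean, and $\|v\|_N^2=P_Nv^2$. The probability bounds below are vacuous for bounded $N$, so the proofs assume that $N$ is large.

\begin{lemma}\label{lem:L2}
Let $k\in\{1,2\}$. With probability $1-O(N^{-3})$,
\[
\|v\|_2^2\lesssim\|v\|_N^2+(\log N/N)^{1+2k/D}\qquad\text{for all }v\in\F_k .
\]
\end{lemma}
The proof is in Appendix~\ref{app:B}.

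\subsection{Estimation of weighted integrals}\label{sec:wq}
In this subsection $D\ge10$ and $q=D/5$. We want to integrate $v\in\F_2$ against a weight that may live on very thin slabs. The following quantity measures how hard this is.

\begin{definition}
For a finite positive measure $\nu$ on $\R^D$ let
\[
M_\nu(\xi)=\sup_{b\in\R}\nu\{x:|\xi\cdot x-b|\le1\},\qquad
[\nu]=\sup_{0<t\le N^{1/4}}t\,\Big(\int_{S^{D-1}}M_\nu(t\omega)^q\,d\omega\Big)^{1/q}.
\]
For a bounded Borel function $g$ on $I$, write $[g^2]=[g^2dx]$ and $\|g\|_*=[g^2]^{1/2}+N^{-1/4}\sup|g|$.
\end{definition}

The functional $[\cdot]$ is monotone and subadditive, and $\nu(I)\lesssim[\nu]$. Because of the supremum over $b$, we have $[\nu*G]\le\|G\|_1[\nu]$ for $G\ge0$. By Minkowski's inequality, $g\mapsto[g^2]^{1/2}$ is a seminorm.

We first bound this seminorm for the pieces produced by Lemma~\ref{lem:flux}.

\begin{lemma}\label{lem:slab}
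Let $g=\int g_\ell\,d\mu(\ell)$ on $I$ with $|\mu|(\mathcal A)\le1$, where each $g_\ell$ is $O(s^2)$ and vanishes outside a slab of width $O(s)$. Then, with $k=D-1$,
\[
[g^2]\lesssim\|g\|_2^{2-2/k}s^{5/k}.
\]
\end{lemma}
\begin{proof}
For $F\ge0$ on $\R^k$, let $\mathcal R^*F(\omega')$ be the essential supremum of the integrals of $F$ over the hyperplanes normal to $\omega'$. Oberlin and Stein \cite{os} proved that for $k\ge3$
\begin{equation}\label{eq:OS}
\|\mathcal R^*F\|_{L^k(S^{k-1})}\lesssim\|F\|_1^{1-1/k}\|F\|_\infty^{1/k}.
\end{equation}
Let $\nu$ have density $F$ on a hyperplane of $\R^D$ with unit normal $\omega_0$. For $\omega=\omega_0\cos\vartheta+\omega'\sin\vartheta$ with $\omega'\perp\omega_0$, we have $tM_\nu(t\omega)\le2\mathcal R^*F(\omega')/\sin\vartheta$. Since $d\omega=\sin^{D-2}\vartheta\,d\vartheta\,d\omega'$ and $q<k$, the right side of \eqref{eq:OS} also bounds $[\nu]$.

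Now let $0\le F\lesssim s^4$ be supported in a slab of width $O(s)$ in $\R^D$. Slicing the slab into hyperplanes and using H\"older's inequality gives $[F\,dx]\lesssim\|F\|_1^{1-1/k}s^{5/k}$.

Put $G=\int|g_\ell|\,d|\mu|\ge|g|$ and $F_\ell=g^2|g_\ell|/G$, with $F_\ell=0$ where $G=0$. Then $F_\ell\le|g||g_\ell|\lesssim s^4$, so the last bound applies to $F_\ell$. Since $g^2=\int F_\ell\,d|\mu|$, subadditivity and Jensen's inequality finish the proof.
\end{proof}

The next lemma is the central estimate. Its proof corrects a Monte Carlo rule repeatedly with fresh samples, an idea that goes back to sequential Monte Carlo \cite{halton}; see also \cite{krieg}. Here each correction resolves high frequencies only in the directions in which the current weight is concentrated.

\begin{lemma}\label{lem:quad}
Let $\varepsilon>0$, and fix $g$ with $\|g\|_*\le1$. With probability $1-O(N^{-2})$ there are numbers $c_1,\dots,c_N$ with $\frac1N\sum_ic_i^2\lesssim1$ and $\max_i|c_i|\lesssim N^{1/4}$ such that
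\[
\sup_{v\in\F_2}\Big|\int_Igv-\frac1N\sum_{i=1}^Nc_iv(z_i)\Big|\lesssim N^{-\frac12-\frac5{2D}+\varepsilon}.
\]
\end{lemma}
\begin{proof}
We may take $\varepsilon<1/10$. Put $L=N^{\varepsilon/6}$.

\emph{Step 1: reduction to one correction.} Let $P'$ be the mean over $N'\asymp N$ independent uniform points. We claim that with probability $1-O(N^{-2})$ we have $P'g^2\lesssim1$, and there is a function $g^+$ on $I$, determined by $g$ and these points, with
\begin{equation}\label{eq:step}
\|g^+\|_*\le L^{-1},\qquad\sup_{v\in\F_2}\big|(P-P')(gv)-P(g^+v)\big|\lesssim L^6N^{-\frac12-\frac5{2D}}.
\end{equation}
Given the claim, split the sample into $J=\lceil6/\varepsilon\rceil$ groups of sizes $N_j\asymp N$. Start from $g^{(0)}=g$. Conditionally on the earlier groups, apply the claim, rescaled, to $g^{(j-1)}$ and the $j$th group. This gives $g^{(j)}$ with $\|g^{(j)}\|_*\le L^{-j}$. Take $c_i=(N/N_j)g^{(j-1)}(z_i)$ on the $j$th group. The final remainder is $|P(g^{(J)}v)|\lesssim L^{-J}\le1/N$, and the lemma follows.

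To prove the claim, cut each coordinate interval at the points $2^{-i}$ and $1-2^{-i}$, $i\ge1$, down to distance $\asymp N^{-4}$ from its ends. This divides $I$ into $O(\log^DN)$ interior boxes and a boundary layer of volume $O(N^{-4})$. With probability $1-O(N^{-3})$ the layer contains no sample, and its contribution to $P(gv)$ is $O(N^{-3})$. After reflections, it therefore suffices to treat $g$ supported in one box
\[
Q=\prod_{j=1}^D[h_j,2h_j],\qquad h_j\le1/4,
\]
provided that we obtain $\|g^+\|_*\lesssim L^{-2}$ with probability $1-O(N^{-3})$. Put $\nu=g^2dx$ and $\tau=L^{11}N^{-5/D}$.

\emph{Step 2: a kernel adapted to $\nu$.} Let $Q^*=\{\zeta:|\zeta_j|\le L/h_j\text{ for all }j\}$. Then
\begin{equation}\label{eq:const}
M_\nu(t\xi+\zeta)\ge L^{-2}M_\nu(\xi)\qquad(|t|\le L,\ \zeta\in Q^*).
\end{equation}
Indeed, on $Q\cap\{|\xi\cdot x-b|\le1\}$ the function $(t\xi+\zeta)\cdot x$ ranges over an interval of length at most $(D+2)L$. This interval is covered by at most $L^2$ intervals of length $2$.

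Fix a real $\kappa\in C_c^\infty((0,1/4)^D)$ with integral $1$ and vanishing moments of orders $1$ and $2$. Put $\kappa_R=R^D\kappa(R\,\cdot)$ and $\theta_R=\kappa_R-\kappa_{R/2}$. The scale $R$ runs over $2,4,\dots,R_1$, where $R_1\asymp N^{5/(4D)}$. Fix also a real even Schwartz function $k_0$ on $\R$ with integral $1$ whose inverse Fourier transform is supported in $[-1,1]$. Define
\[
\Xi_R=\{\xi:M_\nu(\xi)\ge\tau R^4L^{-2}\},\qquad
\chi_R(\xi)=\int\mathbf 1_{\Xi_R}(\xi-\zeta)\prod_jh_jk_0(h_j\zeta_j)\,d\zeta,
\]
and define the kernel $\Phi$ by $\widehat\Phi=\widehat\kappa+\sum_R\chi_R\widehat\theta_R$.

Each $\chi_R$ is real, even and $O(1)$. It is the Fourier transform of a distribution supported in $\prod_j[-h_j,h_j]$. So $\Phi$ is real and smooth, has integral $1$, is $N^{O(1)}$-Lipschitz, and satisfies $Q+\operatorname{supp}\Phi\subset I$. The kernel defining $\chi_R$ has $L^1$ norm $O(N^{-2})$ outside $Q^*$. Hence \eqref{eq:const} gives two facts.
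\begin{enumerate}
\item[(a)] If $|\omega|=1$ and $M_\nu(R\omega)>\tau R^4$, then $\chi_R(t\omega)=1+O(N^{-2})$ for $|t|\le RL$.
\item[(b)] If $M_\nu(\xi)<\tau R^4L^{-4}$, then $\chi_R(\xi)=O(N^{-2})$.
\end{enumerate}
Since $RL\le N^{1/4}$ and $[\nu]\le1$, we have $\int_{|\xi|\le RL}M_\nu^q\lesssim(RL)^{D-q}=(RL)^{4q}$. Use (b), Chebyshev's inequality, the bound $\|\widehat\theta_R\|_1\lesssim N^{5/4}$, and the rapid decay of $\widehat\theta_R$ for $|\xi|>RL$. They give
\[
\|\chi_R\widehat\theta_R\|_1\lesssim1+(\tau R^4L^{-4})^{-q}(RL)^{4q}=1+NL^{-3q}\lesssim NL^{-6}.
\]
There are $O(\log N)$ scales, so
\begin{equation}\label{eq:kernel}
\|\Phi\|_\infty+\|\Phi\|_2^2\lesssim NL^{-5}.
\end{equation}

\emph{Step 3: the kernel nearly reproduces each neuron.} Put $Tv(x)=\int\Phi(z)v(x+z)\,dz$ and $p_\ell=(\Id-T)\sigma_2(\ell)$. We show that
\begin{equation}\label{eq:bias}
\|p_\ell\|_\infty\lesssim1,\qquad\int p_\ell^2\,d\nu\lesssim\tau\log^2N\qquad(\ell\in\mathcal A).
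\end{equation}
If $\ell$ is constant, then $p_\ell=0$. Otherwise, by homogeneity, it suffices to treat $\ell=\omega\cdot x+b$ with $|\omega|=1$ and arbitrary $b$. Since $\kappa_{R_1}=\kappa+\sum_R\theta_R$,
\[
p_\ell(x)=\Big(\sigma_2(\ell(x))-\int\kappa_{R_1}(z)\sigma_2(\ell(x+z))\,dz\Big)+\sum_RG_R(\ell(x)),
\]
where the functions $G_R$ of one variable are given by
\[
\widehat G_R(t)=(1-\chi_R(t\omega))\widehat H_R(t),\qquad H_R(y)=\int\theta_R(z)\sigma_2(y+\omega\cdot z)\,dz .
\]
By the moment conditions, the first term of $p_\ell$ is $O(R_1^{-2})=O(\tau^{1/2})$. The same conditions show that $H_R(y)=R^{-2}H(Ry)$, where $H$ is supported in a fixed interval and has all derivatives bounded uniformly in $\omega$. Divide $\R$ into intervals $U$ of length $2/R$. By the Sobolev inequality on each interval and Plancherel's theorem,
\begin{equation}\label{eq:amalgam}
\sum_U\sup_U|G_R|^2\lesssim R\|G_R\|_2^2+R^{-1}\|G_R'\|_2^2\lesssim R^{-4}.
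\end{equation}
Thus $|G_R|\lesssim R^{-2}$ and $\int G_R(\ell)^2d\nu\lesssim R^{-4}M_\nu(R\omega)$. The integral is $O(\tau)$ if $M_\nu(R\omega)\le\tau R^4$. In the other case, (a) and the rapid decay of $\widehat H$ improve the right side of \eqref{eq:amalgam} to $O(N^{-4})$, so the integral is again $O(\tau)$. Summing over $R$ proves \eqref{eq:bias}.

\emph{Step 4: the correction.} Define $g^+(y)=(P-P')\big(g\,\Phi(y-\cdot)\big)$, which is supported in $I$. Then
\[
(P-P')(gv)-P(g^+v)=(P-P')\big(g\,(\Id-T)v\big).
\]
By Bernstein's inequality, with probability $1-O(N^{-3})$,
\begin{equation}\label{eq:bern}
|(P-P')F|\lesssim\Big(\frac{PF^2\log N}N\Big)^{1/2}+\frac{\sup|F|\log N}N
\end{equation}
simultaneously for any fixed family of $N^{O(1)}$ functions $F$. The functions $gp_\ell$ and $g\,\Phi(y-\cdot)$ are $N^{O(1)}$-Lipschitz in $\ell$ and $y$. So \eqref{eq:bern} extends from nets to all $\ell$ and $y$, with an additional error $N^{-2}$.

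For $F=gp_\ell$, \eqref{eq:bias} bounds the right side by a multiple of $(\tau\log^3N/N)^{1/2}+N^{-3/4}\log N$. As $D\ge10$, integration in $\ell$ gives the second part of \eqref{eq:step}. For $F=g\,\Phi(y-\cdot)$, \eqref{eq:kernel} gives $\sup|g^+|\lesssim N^{1/4}L^{-2}$.

It remains to bound $[(g^+)^2]$. Let $\nu'(S)=P'(g^2\mathbf 1_S)$. For $|\xi|\le N^{1/4}$, each set $I\cap\{|\xi\cdot x-b|\le1\}$ lies in one of $N^{O(1)}$ fixed sets $S$, which in turn lies in $\{|\xi\cdot x-b|\le3\}$. Applying \eqref{eq:bern} to the functions $g^2\mathbf 1_S$ gives
\[
M_{\nu'}(\xi)\lesssim M_\nu(\xi)+N^{-1/2}\log N\qquad(|\xi|\le N^{1/4}).
\]
Hence $[\nu']\lesssim1$, and in particular $P'g^2\lesssim1$.

For independent centred variables $Y_i$ with finite variance and $V=\sum_i(Y_i^2+\E Y_i^2)$, one has $\mathbb P(|\sum_iY_i|\ge t,\ V\le u)\le2e^{-t^2/(2u)}$ \cite[Theorem 2.1]{bt}. Apply this to the summands of $N'g^+(y)$, for dyadic $u$ between $N^{-1}$ and $N^{O(1)}$ and for $y$ in a fine net. With probability $1-O(N^{-3})$ we obtain
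\[
g^+(y)^2\lesssim\frac{\log N}N\big((\nu+\nu')*\Phi^2\big)(y)+N^{-2}\qquad(y\in I).
\]
By \eqref{eq:kernel} and the convolution property of $[\cdot]$, this gives $[(g^+)^2]\lesssim L^{-5}\log N$. So $\|g^+\|_*\lesssim L^{-2}$, as required.
\end{proof}

\subsection{Estimation of the Dirichlet boundary term}\label{sec:bd}
Lemma~\ref{lem:quad} concerns one fixed weight, whereas the flux error depends on the sample. A concentration argument makes the estimate uniform. Let $I$ be a face, so that $D=d-1\ge1$. For $0<\varepsilon<1/2$ define $\delta_0$ by
\[
\delta_0^6=N^{-1-2/d}+N^{-\gamma_d+\varepsilon}.
\]

\begin{lemma}\label{lem:bd}
With probability $1-O(N^{-3})$, all $v,\bw$ satisfying \eqref{eq:unit} obey
\[
\Big|\int_Iv\,\bw\cdot\bn\Big|\lesssim\big(\|v\|_N+\delta_0^{7/2}\big)\big(e+\delta_0^3\big)^{5/6}+\delta_0^3\,e,\qquad e=\|\bw\|_{H_{\divg}(\Omega)}.
\]
\end{lemma}
\begin{proof}
\emph{Step 1: reductions.} On the event of Lemma~\ref{lem:L2}, $\|v\|_2^2\le C\|v\|_N^2+\rho^2/2$ for all $v\in\F_2$, where $\rho^2\asymp(\log N/N)^{1+4/D}$ is deterministic. Note that $\rho\lesssim\delta_0^3$. Put
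\[
\beta_0=\delta_0^{7/2},\qquad\Lambda=\rho^2/\beta_0^2 .
\]
If $\|v\|_2>\rho$ or $\Lambda\le1$, then $\|v\|_2\lesssim\|v\|_N+\beta_0$, and Lemma~\ref{lem:flux}(ii) gives the assertion. So assume that $\Lambda>1$ and that $v$ lies in $\mathcal V=\{v\in\F_2:\|v\|_2\le\rho\}$.

Up to logarithmic factors, $\Lambda$ is at most $N$ to the power
\[
\min\Big\{\frac16+\frac7{3(D+1)}-\frac4D,\ \frac1D\Big\}.
\]
The first entry increases with $D$. It is negative at $D=11$ and below $0.054$ at $D=16$. So for large $N$ we may assume
\begin{equation}\label{eq:room}
D\ge12,\qquad1<\Lambda\le N^{1/16},\qquad\delta_0\ge N^{-1/5}.
\end{equation}

\emph{Step 2: a small family of weights.} Let $\delta$ run over the $O(\log N)$ values $2^j\delta_0\lesssim1$, $j\ge0$. Put $s_1=\min\{1/6,\Lambda\delta\}$. Let $\mathcal G_\delta$ consist of the functions
\[
g^\sharp=\delta^{-5/2}(g-S_{s_1}g),\qquad g=\bw\cdot\bn|_I,
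\]
where $\bw$ satisfies \eqref{eq:unit} and $e\le\delta^3$. We claim that $\|g^\sharp\|_*\lesssim1$.

First, $|g^\sharp|\lesssim\Lambda^2\delta^{-1/2}\le N^{1/4}$ by Lemma~\ref{lem:flux}(i) and \eqref{eq:room}. Next, let $s$ run over $s_1,s_1/2,\dots$ down to the first value $s_*\le\delta$, so that $s_*\asymp\delta$. Then $g-S_{s_1}g=\sum_sg_s$, where
\[
g_s=(S_{s/2}-S_s)g\quad(s>s_*),\qquad g_{s_*}=(\Id-S_{s_*})g .
\]
By Lemma~\ref{lem:flux}, each $g_s$ has the form required in Lemma~\ref{lem:slab}, and $\|g_s\|_2^2\lesssim\delta^6/s$. Therefore
\[
[g_s^2]\lesssim\delta^5(\delta/s)^{1-6/(D-1)}.
\]
The square roots sum geometrically to $O(\delta^{5/2})$, which proves the claim.

Each $g^\sharp$ lies in the closed convex hull of the functions $\pm\delta^{-5/2}(\Id-S_{s_1})\sigma_2(\ell)$, whose $L^2$ norms are $O(\Lambda^{5/2})$. By Maurey's sampling argument \cite{pisier}, it is within $O(\Lambda^{-1/2})$ of an average of $\lceil\Lambda^6\rceil$ of them. Round each $\ell$ to a grid with $N^{O(1)}$ points. It follows that $\mathcal G_\delta$ contains a deterministic $O(\Lambda^{-1/2})$-net $\mathcal N_\delta$ in $L^2$ with
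\begin{equation}\label{eq:net}
\log|\mathcal N_\delta|\lesssim\Lambda^6\log N\le N^{3/8}\log N .
\end{equation}

\emph{Step 3: concentration.} Fix $\tilde g\in\mathcal N_\delta$ and $\beta=2^j\beta_0\lesssim1$ with $j\ge0$. Define
\[
\Psi(a)=\min\{a^2/\beta,\ N^{1/4}|a|\},\qquad Z=\sup_{v\in\mathcal V}\big(P(\tilde gv)-C_1P_N\Psi(v)\big).
\]
If $|c|\lesssim N^{1/4}$, then $|ca|\lesssim\beta c^2+\Psi(a)$. Also $\beta_0\ge N^{-1/2-5/(2D)+\varepsilon/2}$. So for a large constant $C_1$, Lemma~\ref{lem:quad} with $\varepsilon/2$ gives $Z\lesssim\beta$ with probability $1-O(N^{-2})$. Since $Z\lesssim\rho$ always, $\E Z\lesssim\beta$.

Let $Z^{(i)}$ be the value of $Z$ when $z_i$ is replaced by an independent copy $z_i'$. If $v$ attains the supremum for the original sample, then $Z-Z^{(i)}\le C_1\Psi(v(z_i'))/N$, because $\Psi\ge0$. Hence
\[
V_+:=\sum_i\E\big[(Z-Z^{(i)})_+^2\,\big|\,z_1,\dots,z_N\big]\le C_1^2N^{-1/2}\rho^2 .
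\]
By \cite[Corollary 3]{blm}, an almost sure bound $V_+\le b$ implies $\mathbb P(Z>\E Z+t)\le e^{-t^2/(4b)}$. Take $t=\beta$. Then $Z\lesssim\beta$ outside an event of probability
\[
\exp(-cN^{1/2}/\Lambda)\le\exp(-cN^{7/16}).
\]
By \eqref{eq:net} we may take the union over all $\delta$, $\beta$ and $\tilde g$. Given $v\in\mathcal V$, choose $\beta\asymp\|v\|_N+\beta_0$, so that $P_N\Psi(v)\lesssim\beta$. As $\mathcal V=-\mathcal V$, we obtain
\begin{equation}\label{eq:unif}
|P(\tilde gv)|\lesssim\|v\|_N+\beta_0\qquad\text{for all }\delta,\ \tilde g\in\mathcal N_\delta,\ v\in\mathcal V .
\end{equation}

\emph{Step 4: conclusion.} Given $\bw$, take the smallest $\delta$ with $e\le\delta^3$, so that $\delta^3\lesssim e+\delta_0^3$. Let $\tilde g\in\mathcal N_\delta$ be nearest to $g^\sharp$. Then
\[
P(gv)=P(vS_{s_1}g)+\delta^{5/2}P\big((g^\sharp-\tilde g)v\big)+\delta^{5/2}P(\tilde gv).
\]
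Recall that $\rho\Lambda^{-1/2}=\beta_0$. The first term is $O(\rho es_1^{-1/2})=O(\rho e+\beta_0\delta^{5/2})$, and the second is $O(\beta_0\delta^{5/2})$. The third is bounded by \eqref{eq:unif}. This proves the lemma.
\end{proof}

\subsection{Proof of the main theorems}\label{sec:main}
\begin{proof}[Proof of Theorems~\ref{thm:N} and~\ref{thm:D}]
We may take $\varepsilon<1/2$. With probability $1-O(n^{-3})$ every face receives at least $\bar n/(4d)$ points. Given the face of each point, the points on a face are independent and uniform. Apply Lemma~\ref{lem:L2} in $\Omega$ and on each face, and Lemma~\ref{lem:bd} on each face. All conclusions hold on one event of probability $1-O(n^{-3})$, on which we now work.

By \eqref{eq:classes} and \eqref{eq:unit}, each component of each residual lies in $C\F_1$, on $\Omega$ or on a face. Its squared $L^2$ norm is therefore bounded by a multiple of its squared empirical norm plus $r_n$. Lemma~\ref{lem:N} gives, for every trial pair,
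\begin{equation}\label{eq:postN}
\err\lesssim L_n^N+r_n .
\end{equation}

For the Dirichlet loss, insert Lemma~\ref{lem:bd} into Lemma~\ref{lem:D}. By Young's inequality with exponents $12/7$ and $12/5$, the boundary integral is at most
\[
te^2+C_t\big(\|v\|_{\bar n}^{12/7}+\bar n^{-1-2/d}+\bar n^{-\gamma_d+\varepsilon}\big)
\]
for any $t>0$. Since $e^2\le\err$ and $L_n^D\lesssim1$, a small $t$ yields
\begin{equation}\label{eq:postD}
\err\lesssim(L_n^D)^{6/7}+r_n+\bar n^{-\gamma_d+\varepsilon}.
\end{equation}

For the paired loss, $n(v(\bar x_i^j)-v(\bar x_i))=\pm\partial_jv(\bar x_i)+O(1/n)$, and $n^{-2}\lesssim r_n$. Lemma~\ref{lem:L2}, applied to $v$ and its tangential derivatives, gives $\|v\|_{H^1(\partial\Omega)}^2\lesssim L_n^P+r_n$. The normal trace theorem bounds the boundary integral by $C\|v\|_{H^{1/2}(\partial\Omega)}e\lesssim\|v\|_{H^1(\partial\Omega)}e$. So Lemma~\ref{lem:D} gives
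\begin{equation}\label{eq:postP}
\err\lesssim L_n^P+r_n .
\end{equation}

It remains to bound the minimal losses. Lemma~\ref{lem:app}(i), applied to $u^*$ and to each $\partial_ju^*$, gives a deterministic trial pair. Its expected loss is $O(m^{-1-3/d})$, plus $O(n^{-2})$ in the paired case. If $m\ge m_*$, use Lemma~\ref{lem:app}(ii) instead. In each component, match the values and gradients at the $x_i$ and the values at all boundary points. These are at most $(d+1)n+d\bar n$ conditions, so the minimal loss is zero.

Finally take expectations in \eqref{eq:postN}--\eqref{eq:postP}, using Jensen's inequality in \eqref{eq:postD}. Since $\err\lesssim1$ always, the exceptional event contributes $O(n^{-3})=O(r_n)$.
\end{proof}

Estimates \eqref{eq:postN}--\eqref{eq:postP} hold for all trial pairs and all widths at once. They therefore also bound the error of an inexact minimizer in terms of its training loss.

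\section{Lower bounds}\label{sec:low}
We construct perturbations of $(u^*,\nabla u^*)$ that the sample cannot detect.

\subsection{Functions of small variation norm}
The second part of the next lemma is due to Mao, Siegel and Xu \cite{mao}. We include the short argument, which gives both parts.

\begin{lemma}\label{lem:small}
\begin{enumerate}
\item[(i)] Let $G$ be a real Schwartz function on $\R^k$, $2\le k\le d$, and write $x'=(x_1,\dots,x_k)$. Then $\|h^2G((x'-y)/h)\|_\K\le C(G,d)$ for $0<h\le1$ and $y\in\R^k$.
\item[(ii)] $\|G\|_\K\lesssim\|G\|_{H^{(d+5)/2}(\R^d)}$ for real $G\in C_c^\infty(\R^d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a unit vector $\omega$, Taylor's formula on $[-\sqrt d,\sqrt d]$ gives
\begin{equation}\label{eq:ridge}
\|p(\omega\cdot x)\|_\K\lesssim\max_{j\le2}\|p^{(j)}\|_\infty+\|p'''\|_{L^1(-\sqrt d,\sqrt d)}.
\end{equation}
Fourier inversion in polar coordinates gives $G(x')=\int_{S^{k-1}}p_\omega(\omega\cdot x')\,d\omega$, where $\widehat p_\omega(t)=c_k|t|^{k-1}\widehat G(t\omega)$. For (i), the first two derivatives of $p_\omega$, and $p_\omega$ itself, are uniformly bounded. The Fourier transform of $p_\omega'''$ is bounded in $H^1(\R)$, so $p_\omega'''$ is bounded in $L^1(\R)$. None of these norms increases under $p\mapsto h^2p((\cdot-b)/h)$. For (ii), the right side of \eqref{eq:ridge} is $O(\|p\|_{H^3(\R)})$, and $\int\|p_\omega\|_{H^3}^2d\omega\lesssim\|G\|_{H^{(d+5)/2}}^2$.
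\end{proof}

\subsection{Perturbations with zero empirical residual}
Call $(v,\bw)$ \emph{invisible of size} $a$ for a loss if three conditions hold: its components have $\K$-norm $O(1)$; its loss with zero data $f,g_1,g_2$ is zero; and both $\|v\|_{H^1}^2$ and $\|\bw\|_{H_{\divg}}^2$ are $\gtrsim a$.

\begin{lemma}\label{lem:hole}
For large $n$, with probability at least $1/2$ there is an invisible pair of size $r_n$ for all three losses.
\end{lemma}
\begin{proof}
Divide $\Omega$ into $J=h^{-d}$ equal cubes, where $4n/\log n\le J\lesssim n/\log n$. Each cube contains no $x_i$ with probability $(1-1/J)^n\ge n^{-1/2}$. These events are pairwise negatively correlated, since $1-2/J\le(1-1/J)^2$. By Chebyshev's inequality, some cube is empty with probability at least $1-\sqrt n/J\ge1/2$.

Let $y+(0,h)^d$ be such a cube, and fix a nonzero $G\in C_c^\infty((0,1)^d)$. Take $v=h^2G((x-y)/h)$ and $\bw=(v,0,\dots,0)$. These functions vanish near all sample points and near $\partial\Omega$. Both squared norms are at least $\|\partial_1v\|_2^2\asymp h^{d+2}\asymp r_n$, and Lemma~\ref{lem:small}(i) bounds the $\K$-norms.
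\end{proof}

\begin{lemma}\label{lem:layer}
Let $d\ge18$. For large $n$, with probability at least $1/2$ there is an invisible pair of size $\bar n^{-\gamma_d}$ for $L_n^D$.
\end{lemma}
\begin{proof}
Put $h=\bar n^{-1/(d-1)}$ and $\delta^7=h^5/\bar n=h^{d+4}$, so that $\delta^6=\bar n^{-\gamma_d}$. For a nonzero $\chi\in C_c^\infty((1,2))$ with $\chi\ge0$, let
\[
H(s,t)=\int_1^2\chi(\xi)e^{-\xi t}\cos(\xi s)\,d\xi,\qquad U(x)=\delta^3H(x_1/\delta,x_2/\delta),
\]
where $x_1,x_2$ are the first two coordinates of $x$. The function $H$ is harmonic and nonconstant, and it agrees with a Schwartz function on $\{t\ge0\}$. By Lemma~\ref{lem:small}(i) and a change of variables,
\[
\|U\|_\K+\sum_j\|\partial_jU\|_\K\lesssim1,\qquad\|\nabla U\|_{L^2(\Omega)}^2\asymp\delta^6,\qquad\|U\|_{L^2(\partial\Omega)}^2\lesssim\delta^7 .
\]

We now cancel the boundary samples of $U$. Let $3t_i$ be the smaller of $h$ and the distance from $\bar x_i$ to the nearest other sample point, interior or boundary. Given $\bar x_i$, that distance is at most $t\le1$ with probability $O(\bar nt^{d-1}+nt^d)=O((t/h)^{d-1})$. Since $d-1>5$, it follows that $\E[t_i^{-5}\mid\bar x_i]\lesssim h^{-5}$. Thus
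\[
\Sigma=\sum_iU(\bar x_i)^2t_i^{-5}\qquad\text{satisfies}\qquad\E\Sigma\lesssim\bar n\delta^7h^{-5}=1 .
\]
By Markov's inequality, $\Sigma\lesssim1$ with probability at least $1/2$.

Fix a smooth $G$ supported in the open unit ball with $G(0)=1$, and let
\[
Y(x)=\sum_iU(\bar x_i)\,G\big((x-\bar x_i)/t_i\big).
\]
The supports are disjoint. Hence $\|Y\|_{H^s(\R^d)}^2\lesssim\sum_iU(\bar x_i)^2t_i^{d-2s}$ for each integer $s\ge0$. The same bound holds for half-integers, by interpolating the linear map from weighted $\ell^2$ coefficients to $Y$. With $s=(d+5)/2$ and $s=1$ we get
\[
\|Y\|_\K^2\lesssim\Sigma\lesssim1,\qquad\|Y\|_{H^1}^2\lesssim h^{d+3}=\delta^7/h=o(\delta^6).
\]
Take $v=U-Y$ and $\bw=\nabla U$. Then $\divg\bw=0$, the residual $\nabla v-\bw=-\nabla Y$ vanishes at every interior sample, and $v$ vanishes at every boundary sample. Both squared norms are $\gtrsim\delta^6$.
\end{proof}

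\begin{proof}[Proof of Theorem~\ref{thm:low}]
Use Lemma~\ref{lem:layer} if the loss is $L_n^D$, $d\ge18$ and $\bar n^{-\gamma_d}>r_n$. Otherwise use Lemma~\ref{lem:hole}, noting that $\bar n^{-\gamma_d}\lesssim r_n$ for $d\le17$. Multiply the invisible pair $(v,\bw)$ by $cA_{\min}$, so that its components have $\K$-norm at most $A_{\min}/4$. By \eqref{eq:H},
\[
\|u^*+v\|_\K\le A_0/2,\qquad\|\partial_ju^*+w_j\|_\K\le A_j/2 .
\]
Apply Lemma~\ref{lem:app}(ii) to each of these functions. Match all values and gradients that enter the loss, and one more functional. For $\phi$ it is $p\mapsto\langle p,v\rangle_{H^1}$, and for $\psi_j$ it is $p\mapsto\int_\Omega(pw_j+\partial_jp\,\divg\bw)$. This is possible because $m\ge m_*\ge2((d+1)n+d\bar n+2)$. The resulting trial pair has zero loss, and
\[
\langle\phi-u^*,v\rangle_{H^1}=\|v\|_{H^1}^2,\qquad\langle\bpsi-\nabla u^*,\bw\rangle_{H_{\divg}}=\|\bw\|_{H_{\divg}}^2 .
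\]
The Cauchy--Schwarz inequality gives both lower bounds.
\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:app}}\label{app:A}
We may assume $A>0$. A sum of at most $m/2$ neurons with coefficients $a_i$ and $\sum_i|a_i|\le A/2$ belongs to $V^m(A)$. To see this, split the $i$th term into $\lceil m|a_i|/A\rceil$ equal parts, which produces at most $m$ terms. Part (ii) now follows from Carath\'eodory's theorem, applied to the compact image of the signed neurons in $\R^J$.

For (i), normalize $A=2$. Bounded $m$ is handled by $u_m=0$. By density we may assume that $u=\sum_{i=1}^Ja_ip_i$, where the $p_i$ are signed neurons, $a_i>0$ and $\sum_ia_i\le1$. We remove a fixed fraction of the terms by a partial colouring, following the scheme of \cite{mat,siegel}.

Let $J$ be large. Identify a function $p$ with $(p,\nabla p)$ in the Hilbert space $L^2(\Omega)^{d+1}\oplus L^2(\partial\Omega)^{d+1}$. Let $\Pi$ be the orthogonal projection onto piecewise quadratics on uniform grids of $\Omega$ and of its faces. Choose the mesh $h\asymp J^{-1/d}$ so that $\Pi$ has rank at most $J/16$. A neuron is quadratic on each cell where its affine function keeps one sign. The other cells have total measure $O(h)$, and on them $|p_i|+|\nabla p_i|\lesssim h$. Hence $\|(\Id-\Pi)p_i\|^2\lesssim h^3$.

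The set $S=\{i:a_i\le2/J\}$ has at least $J/2$ elements. On $\R^S$, the quadratic form
\[
t\mapsto\Big\|\sum_{i\in S}t_ia_i(\Id-\Pi)p_i\Big\|^2
\]
has trace $O(h^3/J)$. It is therefore $O(h^3J^{-2}|t|^2)$ on the orthogonal complement of its top $\lfloor J/16\rfloor$ eigenvectors. Impose in addition $\sum_it_ia_i\Pi p_i=0$ and $\sum_it_ia_i=0$. The resulting subspace has codimension at most $J/4$. An extreme point $t$ of its intersection with $[-1,1]^S$ thus has at least $J/4$ coordinates equal to $\pm1$. Replacing $t$ by $-t$ if necessary, at least $J/8$ of them equal $-1$.

Replace $a_i$ by $(1+t_i)a_i$ for $i\in S$. The coefficients stay nonnegative with the same sum, and at most $7J/8$ of them are nonzero. The function changes by $O((h^3/J)^{1/2})=O(J^{-1/2-3/(2d)})$ in norm. Repeat this until at most $m/2$ terms remain. The changes sum geometrically to $O(m^{-1/2-3/(2d)})$. \qed

\section{Proof of Lemma~\ref{lem:L2}}\label{app:B}
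We combine local polynomial reproduction \cite{wend} with a count of level sets of the kind used for restricted isometries in \cite{hr}.

We need the following consequence of \cite[Theorem 3]{siegel}. For $v\in\F_k$ and $M\ge1$ there are a polynomial $p$ of degree at most $k$ and a network $v_M=\sum_{i\le M}a_i\sigma_k(\omega_i\cdot x+b_i)$, with $|\omega_i|=1$, $|b_i|\le\sqrt D$ and $\sum_i|a_i|\le1$, such that
\begin{equation}\label{eq:siegel}
\|v-p-v_M\|_{W^{k,\infty}(I)}\lesssim M^{-\frac12-\frac1{2D}}.
\end{equation}
Here $p$ collects the neurons whose affine function keeps one sign on $I$. The cited theorem is applied to the others, on the ball of radius $\sqrt D$.

\emph{Step 1: a local operator.} Let $\pi$ be the dimension of the space of polynomials of degree at most $2$. Fix $\pi$ disjoint small cubes inside $I$ such that any choice of one point from each is unisolvent for this space, with uniformly bounded Lagrange basis. Divide $I$ into cells $Q$ of side $h$, where $h^D$ is comparable to a large constant times $\log N/N$. Split the sample into two halves. By Chernoff's bound, the following hold with probability $1-O(N^{-3})$:
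\begin{itemize}
\item in each cell, each scaled copy of a small cube contains at least $cNh^D$ points of the first half;
\item each cell contains at most $2Nh^D$ points in total.
\end{itemize}
In each cell form $\lceil cNh^D\rceil$ disjoint unisolvent tuples from the first half, with one point in each small cube. Let $\Pi v$ be the average of the corresponding interpolants. The operator $\Pi$ depends only on the first half, reproduces quadratics on each cell, and is bounded in the uniform norm on each cell. Moreover
\[
\sup_Q|\Pi v|^2\lesssim(Nh^D)^{-1}\sum_{z_i\in Q}v(z_i)^2 .
\]
Summation over the cells and Taylor's formula give
\begin{equation}\label{eq:Pi}
\|\Pi v\|_2+\|\Pi v\|_N\lesssim\|v\|_N,\qquad\|v-\Pi v\|_\infty\lesssim h^k\|v\|_{W^{k,\infty}}.
\end{equation}

\emph{Step 2: level sets.} Condition on the first half, and let $P''$ be the empirical measure of the second. For $v\in\F_k$ put $y=v-\Pi v$. For $0\le j\le J=\lfloor\log_2N\rfloor$ let
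\[
t_j=C_0h^k2^{-j(\frac12+\frac1{2D})}.
\]
Apply \eqref{eq:siegel} with $M=2^j$, round the parameters of $v_M$ to a grid of mesh $N^{-O(1)}$, and use \eqref{eq:Pi}. If $C_0$ is large, then $|y|\le t_0$, and every $y$ is uniformly within $t_j/4$ of a member $\tilde y$ of a fixed family of $\exp(O(2^j\log N))$ functions. The set $S=\{|\tilde y|>t_j/2\}$ then satisfies
\[
\{|y|>t_j\}\subset S\subset\{|y|>t_j/4\}.
\]
For a fixed set $S$, Chernoff's bound gives $\mathbb P(P''(S)<|S|/2)\le e^{-cN|S|}$. Take the union over those $S$ with $|S|\ge C2^j\log N/N$. With probability $1-O(N^{-3})$, for all $j$ and all $v\in\F_k$,
\[
|\{|y|>t_j\}|\lesssim P''\{|y|>t_j/4\}+2^jh^D .
\]
Since the $t_j$ decrease geometrically and $t_J^2\lesssim h^{2k}/N$,
\[
\|y\|_2^2\lesssim t_J^2+\sum_{j=1}^Jt_j^2\,|\{|y|>t_j\}|\lesssim P''y^2+h^{2k+D}\sum_{j\ge0}2^{-j/D}.
\]
By \eqref{eq:Pi}, $P''y^2+\|\Pi v\|_2^2\lesssim\|v\|_N^2$. Therefore $\|v\|_2^2\lesssim\|v\|_N^2+h^{2k+D}$, which is the assertion. \qed

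\end{document}
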